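# Near-Optimal Allocation of Spectral Points for Distribution-Free Estimation of the Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral mixture kernel can be trained by drawing $m_q$ spectral points from each of its $Q$ components and averaging the resulting log marginal likelihood over $J$ independent batches. Jung, Song and Park (2022) bound the error of this average and propose a rule for choosing the $m_q$. We determine how far both results can be improved among distribution-free estimators. These average an arbitrary function of a batch, know the mixture weights, see the components only through the sampled points, and must be accurate for all data and all component distributions, Gaussian or not.

For $N\ge7$ observations, weights $w_q$ and noise variance $\sigma^2$, suppose that $R_q=Nw_q/\sigma^2\ge1$ for all $q$. To reach normalized root mean squared error $\varepsilon\le10^{-4}$, component $q$ needs order
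$$\sqrt{R_q}\,\log\frac1\varepsilon+\frac{R_q\log^2(1/\varepsilon)}{\log(J/\varepsilon)}+\frac{R_q}{J\varepsilon^2}$$
points. We construct an estimator that meets all $Q$ requirements at once, up to an absolute constant factor and an additive $2\log Q$. Under the same criterion, the original estimator needs $\Omega(R_q/\varepsilon)$ points for every $J$.

## 1. Introduction

The spectral mixture (SM) kernel of Wilson & Adams (2013) lets a Gaussian process learn its covariance from data, but its exact marginal likelihood is expensive. Jung et al. (2022) replace it by the likelihood of a random Fourier feature model (Rahimi & Recht, 2008; Lázaro-Gredilla et al., 2010), with spectral points redrawn from each component at every iteration. Their method is called SVSS.

Their analysis leaves two questions. First, their error bound (Proposition 3.2 there) does not improve with the number of batches, and averaging cannot remove the bias of SVSS. Another function of the same points might do better. Second, their weighted sampling rule (Proposition 3.3 there) makes $m_q$ proportional to $w_q$ times a variance factor. They report that this starves the light components when one weight dominates. They repair it by compressing the weights and imposing a floor, and list the lack of a theory for this repair as a limitation.

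We treat the two questions together by optimizing over both the function and the allocation. The arguments of Jung et al. do not depend on the components being Gaussian, and we likewise ask for guarantees that hold for all component distributions. In this setting, and under the assumptions in the abstract, our contributions are as follows.

- **Lower bound.** We bound each $m_q$ from below, for every estimator and every $J$. The bound also covers the weighted sampling rule.
- **Matching estimator.** We attain the bounds simultaneously, up to a constant factor and $2\log Q$ extra points per component. The constant does not depend on the inputs, their dimension or $Q$, and the component Gram matrices need not commute.
- **Allocation.** The required $m_q$ is a concave function of $w_q$. For the bias alone, it is proportional to $\sqrt{w_q}$. In an example, both weighted sampling and equal allocation then lose a factor of order $\sqrt N$, whatever estimator they are paired with.

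## 2. Preliminaries

**Mixture Kernel.** We rescale so that the noise variance is $1$. Let $X=(x_1,\dots,x_N)$ be inputs in $\mathbb R^D$ and let $Y\in\mathbb R^N$. For a spectral point $s$, the matrix
$$Z(s)=\big[\cos 2\pi s^T(x_a-x_b)\big]_{a,b=1}^N$$
is positive semidefinite, with trace $N$ and rank at most $2$. Given weights $w_q>0$ and probability distributions $p_q$ on $\mathbb R^D$, put
$$K_q=w_q\,\mathbb E_{s\sim p_q}Z(s),\qquad K=\sum_{q=1}^QK_q,\qquad R_q=\operatorname{tr}K_q=Nw_q,\qquad \rho=\sum_qw_q .$$
Gaussian $p_q$ give the SM kernel. Without its additive constant, the log marginal likelihood is
$$\ell=-\tfrac12Y^T(I+K)^{-1}Y-\tfrac12\log\det(I+K).$$
We measure errors in units of
$$B=\|Y\|^2+N\big(1+\log(1+\rho)\big).$$
Apart from the logarithm and a factor $2$, this is the prefactor in the error bound of Jung et al. Matrix norms are spectral unless marked otherwise.

**SVSS and Weighted Sampling (Ws).** A batch consists of independent points $s_{q,i}\sim p_q$, for $q\le Q$ and $i\le m_q$. The likelihood term of SVSS evaluates $\ell$ with $K$ replaced by $\sum_q\frac{w_q}{m_q}\sum_iZ(s_{q,i})$, and averages over $J$ batches. Given a budget $M$, Ws takes $m_q$ to be the integer nearest to $\max\{1,Ma_q\}$, where
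$$a_q\propto w_q\big(\mathbb E_{p_q}\|Z-\mathbb E_{p_q}Z\|_F^2\big)^{1/2},\qquad\sum_qa_q=1.\tag{1}$$

**Batch Estimators.** Fix $N$, the weights and the allocation $(m_q)$. A *batch estimator* $F$ is any measurable real function of $X$, $Y$, one batch and independent auxiliary randomness. It may use the weights and the allocation, but has no other access to the $p_q$. The average of $J$ independent copies has root mean squared error
$$\operatorname{err}_J(F)=\Big((\mathbb EF-\ell)^2+\tfrac1J\operatorname{Var}F\Big)^{1/2}.$$
For $J=\infty$ we set $\operatorname{err}_\infty(F)=|\mathbb EF-\ell|$. This is the error of the objective that stochastic gradient training targets when it redraws the points at every step.

We call $F$ **$\varepsilon$-accurate** if $\operatorname{err}_J(F)\le\varepsilon B$ for all $X$, $Y$ and $p_1,\dots,p_Q$.

## 3. Methodology

We first construct an estimator and bound its error. We then give the lower bound and derive the allocation.

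### 3.1. An Estimator with Complex Poisson Weights

**Kernel Approximation.** Let $\zeta=2e^{i\theta}$, where $\theta$ has density $(1+\cos\theta)/2\pi$ on $[-\pi,\pi]$. Then
$$|\zeta|=2,\qquad\mathbb E\zeta=1,\qquad\mathbb E\zeta^j=0\quad(j\ge2).\tag{2}$$
Put $\lambda_q=m_q/8$. Independently draw counts $n_q\sim\operatorname{Poisson}(\lambda_q)$, points $s_{q,i}\sim p_q$ and copies $\zeta_{q,i}$ of $\zeta$. Define
$$\hat K_q=\frac{w_q}{\lambda_q}\sum_{i=1}^{n_q}\zeta_{q,i}Z(s_{q,i}),\qquad\hat K=\sum_q\hat K_q,\qquad r=\max_q\frac{R_q}{\lambda_q}.\tag{3}$$

**Likelihood Estimator.** The matrix $I+\hat K$ is complex and may be nearly singular, so we replace the inverse and the logarithm by entire functions. For a complex square matrix $A$, let
$$C_u(A)=\cos(u\sqrt A)=\sum_{n\ge0}\frac{(-u^2A)^n}{(2n)!}.$$
For $x\ge0$,
$$\frac1{1+x}=\int_0^\infty e^{-u}\cos(u\sqrt x)\,du,\qquad\frac12\log(1+x)=\int_0^\infty e^{-u}\,\frac{1-\cos(u\sqrt x)}u\,du .$$
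Hence $\ell=G_\infty(K)$, where
$$G_t(A)=-\int_0^te^{-u}\Big[\tfrac12Y^TC_u(A)Y+\tfrac1u\operatorname{tr}\big(I-C_u(A)\big)\Big]du.\tag{4}$$
For a finite $t$, our estimator is
$$F_t=\operatorname{Re}G_t(\hat K)\cdot\mathbf 1\{n_q\le m_q\text{ for all }q\}.\tag{5}$$
The indicator ensures that $F_t$ reads at most $m_q$ points of component $q$, so it is a batch estimator.

**Error Analysis.** The weights in Eq. (3) introduce no bias, even after the nonlinear maps $C_u$ and $G_t$ are applied.

**Proposition 3.1.** *For $g=C_u$ or $g=G_t$ with $u,t<\infty$, every complex $N\times N$ matrix $A$ and every $q$,*
$$\mathbb E\,g(A+\hat K_q)=g(A+K_q).$$
*See Appendix B.1 for a proof.*

The variance is controlled by $r$, the largest trace carried by a single point before multiplication by $\zeta$.

**Proposition 3.2.** *For every unit vector $y$ and every $u\ge0$,*
$$\mathbb E\big\|\big(C_u(\hat K)-C_u(K)\big)y\big\|^2\le4ru^2e^{8ru^2}.$$
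*See Appendix B.2 for a proof.*

It remains to account for the indicator in Eq. (5). When a light component exceeds its budget, we first integrate out the other components by Proposition 3.1. They become a positive semidefinite matrix, whose cosine has norm at most $1$ however heavy they are. The budget of each component therefore only has to control its own weight.

**Proposition 3.3.** *Suppose that $t\ge2$, that $m_q\ge8t\sqrt{R_q}$ for all $q$, and that $\Delta=\sum_qe^{-m_q/2}\le1$. Then, for all $X$, $Y$, $p_1,\dots,p_Q$ and $1\le J\le\infty$,*
$$\frac{\operatorname{err}_J(F_t)}B\le e^{-t}+2\sqrt\Delta+4\sqrt{\frac rJ}\;\exp\big((4rt^2-t/2)_+\big).\tag{6}$$
*See Appendix B.3 for a proof.*

### 3.2. Limits of Estimation and Allocation

From now on, $\tau=\log(1/\varepsilon)$ and $\Lambda=\log(J/\varepsilon)$. Terms with $J$ or $\Lambda$ in the denominator are zero when $J=\infty$.

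**Lower Bound.** In the hard instance, the data are a sinusoid, and the estimator must determine how much mass component $q$ places on its frequency. We move this mass along a circle in a probability simplex. The variance factor in Eq. (1) is constant on that circle, so the allocation chosen by Ws reveals nothing.

**Proposition 3.4.** *Let $N\ge7$, $0<\varepsilon\le10^{-4}$ and $1\le J\le\infty$, and let $q$ satisfy $R_q\ge1$.*

*(a) If an $\varepsilon$-accurate batch estimator exists, then*
$$m_q\ge\max\Big\{\frac{\tau\sqrt{R_q}}7,\ \frac{R_q\tau^2}{12288\,\Lambda},\ \frac{R_q}{22500\,J\varepsilon^2}\Big\}.$$

*(b) If SVSS is $\varepsilon$-accurate, then $m_q\ge R_q/(200\varepsilon)$.*

*(c) Suppose that the allocation is instead computed from the true components by Ws with budget $M$. Then (a) and (b) hold with $m_q$ equal to the integer nearest to $\max\{1,Mw_q/\rho\}$. In particular, $\varepsilon$-accuracy requires $M\ge\tau N\rho/(30\sqrt{R_q})$.*

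*See Appendix B.4 for a proof.*

**Allocation of Spectral Points.** Propositions 3.3 and 3.4 give the main result.

**Theorem 3.5.** *Let $N\ge7$, $0<\varepsilon\le10^{-4}$, $1\le J\le\infty$, and $R_q\ge1$ for all $q$. Define*
$$b_q=\tau\sqrt{R_q}+R_q\Big(\frac{\tau^2}\Lambda+\frac1{J\varepsilon^2}\Big).\tag{7}$$
*If an $\varepsilon$-accurate batch estimator exists, then $m_q\ge b_q/35000$ for every $q$. Conversely, if $m_q\ge1024\,b_q+2\log Q$ for every $q$, then $F_{2\tau}$ is $\varepsilon$-accurate. See Appendix B.5 for a proof.*

The two conditions agree up to an absolute constant whenever $b_q\ge\log Q$ for all $q$. This holds, for example, if $\varepsilon\le1/Q$. The smallest possible batch size is then of order $\sum_qb_q$.

## 4. Related Work

**Random Features and the Marginal Likelihood.** The closest work is Jung et al. (2022), whose sampling scheme and allocation problem we adopt. Avron et al. (2017) study spectral approximation by random Fourier features, and Daskalakis et al. (2021) bound the resulting Kullback–Leibler divergence. Those results concern the approximate kernel matrix itself. Potapczynski et al. (2021) analyze the bias of the random feature likelihood and remove it by randomized truncation, which requires an unbounded number of features for exact unbiasedness. Theorem 3.5 concerns all functions of a batch, under a fixed cap on each component.

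**Polynomial Methods in Estimation.** Our lower bound for a single component follows the polynomial approximation approach to functional estimation. The middle term of Eq. (7) has the same form as the sample complexity of support size estimation found by Wu & Yang (2019). Polynomial estimators also recover spectra of covariance matrices (Kong & Valiant, 2017) and of quantum states (Bakshi et al., 2026). Han et al. (2015) use Chebyshev expansions for log determinants, and Adams et al. (2018) allow noisy matrix products. None of these works assigns separate budgets to the summands of a matrix.

**Square-Root Sampling.** Accelerated coordinate descent samples coordinates in proportion to the square roots of their smoothness constants (Allen-Zhu et al., 2016; Nesterov & Stich, 2017). This is the closest precedent for the first term of Eq. (7). Those methods use exact partial gradients, so the trade-off with $J$ does not arise there.

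**Ingredients of the Estimator.** Cancelling the bias of an entire function by complex noise is an idea of Stefanski (1989). Poisson randomization for unbiased estimation appears in Beskos et al. (2006). Writing functions of an operator through the wave propagator is standard (Cheeger et al., 1982). Our contribution is to combine these ideas with the variance bound of Proposition 3.2 and the separate caps of Proposition 3.3.

## 5. Examples

The comparisons in this section follow from the proved bounds. We report no numerical experiments.

### 5.1. One Dominant Weight

Let $N\ge10^4$, $Q=\lfloor\sqrt N\rfloor$, $w_1=1$ and $w_2=\dots=w_Q=1/N$. Take $\varepsilon=1/N$, which means an error of $O(1)$ nats when $\|Y\|^2=O(N)$. Here $R_1=N$ and $R_q=1$ for $q\ge2$. Proposition 3.4 and Theorem 3.5 give Table 1.

*Table 1. Total number of spectral points per batch needed for $\varepsilon$-accuracy.*

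| Estimator | Allocation | $J=N^2$ | $J=\infty$ |
|---|---|---|---|
| SVSS | any fixed allocation | $\Omega(N^2)$ | $\Omega(N^2)$ |
| any | equal | $\Omega(N^{3/2}\log N)$ | $\Omega(N\log N)$ |
| any | Ws | $\Omega(N\log N)$ | $\Omega(N\log N)$ |
| Eq. (5) | Theorem 3.5 | $\Theta(N\log N)$ | $\Theta(\sqrt N\log N)$ |

No batch estimator with a fixed allocation improves on the order of the last row.

### 5.2. When Proportional Allocation Suffices

Under the assumptions of Theorem 3.5, let $\varepsilon\le1/Q$. The ratio $b_q/R_q$ varies between components by a factor of at most $1+\Lambda/\tau$. So the allocation $m_q\propto w_q$, used with Eq. (5), loses at most a factor $O(\Lambda/\tau)$. It is optimal up to a constant when $J$ is bounded by a fixed power of $1/\varepsilon$.

For $J\ge\varepsilon^{-3}$, the square-root term dominates, up to constants, exactly for the components with $R_q\lesssim(\Lambda/\tau)^2$. Light components then need more than their proportional share. This gives a reason for compressing the weights, as Jung et al. do in practice. It does not validate their particular sigmoid transformation or its use with SVSS.

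## 6. Conclusion

For distribution-free batch estimators and components with $R_q\ge1$, Eq. (7) gives the number of spectral points that each component needs, up to a constant factor and an additive $2\log Q$. Once $J\ge\varepsilon^{-2}$, the dependence on accuracy improves from at least $1/\varepsilon$ for SVSS to $\log(1/\varepsilon)$. Further averaging helps only through $\log J$, and stops helping when $m_q$ reaches order $\sqrt{R_q}\log(1/\varepsilon)$.

# Supplementary Material

## A. Algorithm

**Algorithm 1.** Estimation of $\ell$ to accuracy $\varepsilon$ from $J$ batches.

1. Set $t=2\log(1/\varepsilon)$ and $m_q=\lceil1024\,b_q+2\log Q\rceil$.
2. For each batch, draw $n_q\sim\operatorname{Poisson}(m_q/8)$ for all $q$. If some $n_q>m_q$, record $0$.
3. Otherwise, draw the points and the complex weights of Eq. (3), and record $\operatorname{Re}G_t(\hat K)$.
4. Return the average of the $J$ recorded values.

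No $N\times N$ matrix is needed. Let $M=\sum_qm_q$ and write $\hat K=\Phi\Gamma\Phi^T$, where $\Phi$ holds at most $2M$ cosine and sine features and $\Gamma$ is diagonal. Then $\hat K^n=\Phi(\Gamma\Phi^T\Phi)^{n-1}\Gamma\Phi^T$ for $n\ge1$. As in SVSS, forming $\Phi^T\Phi$ and $\Phi^TY$ costs $O(NM^2)$. The remaining work involves functions of one matrix of order at most $2M$.

## B. Proofs

### B.1. Proof of Proposition 3.1

By Eq. (2), $\mathbb Ee^{\zeta x}=1+x$ for all complex $x$. For every complex matrix $T$, the compound Poisson formula therefore gives
$$\mathbb Ee^{\operatorname{tr}(T\hat K_q)}=\exp\Big(\lambda_q\,\mathbb E\big[e^{\zeta w_q\operatorname{tr}(TZ(s))/\lambda_q}-1\big]\Big)=e^{\operatorname{tr}(TK_q)}.$$
Differentiating at $T=0$ shows that $\mathbb EP(\hat K_q)=P(K_q)$ for every polynomial $P$ in the matrix entries.

Both choices of $g$ are power series whose part of degree $n$ has norm at most $c_1(c_2\|A\|)^n/(2n)!$, for constants $c_1,c_2$. Moreover,
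$$\|\hat K_q\|\le2R_qn_q/\lambda_q,\tag{8}$$
and $n_q$ has all exponential moments. Dominated convergence completes the proof. ∎

### B.2. Proof of Proposition 3.2

We use a perturbation series and the variance formula for Poisson functionals. For $H\succeq0$, let $S_v(H)=\int_0^vC_u(H)\,du=\sin(v\sqrt H)/\sqrt H$. Then
$$\|C_v(H)\|\le1,\qquad\|S_v(H)\|\le v,\qquad S_v(H)\,H\,S_v(H)\preceq I.\tag{9}$$
Let $\Sigma_l(u)=\{v\in[0,\infty)^l:\sum_iv_i\le u\}$. For a set $\mathcal I$ of $j$ coordinates, the Dirichlet integral is
$$\int_{\Sigma_l(u)}\prod_{i\in\mathcal I}v_i\,dv=\frac{u^{l+j}}{(l+j)!}.\tag{10}$$

**Lemma B.1.** *For $H\succeq0$ and any complex matrix $V$,*
$$C_u(H+V)=\sum_{l\ge0}(-1)^l\int_{\Sigma_l(u)}C_{u-\sum_iv_i}(H)\,VS_{v_l}(H)\cdots VS_{v_1}(H)\,dv.$$
*Consequently, $\|C_u(H+V)-C_u(H)\|\le\cosh(u\sqrt{\|V\|})-1$.*

*Proof.* The function $\Psi(u)=C_u(H+V)$ solves $\Psi''=-\Psi H-\Psi V$, with $\Psi(0)=I$ and $\Psi'(0)=0$. Variation of constants gives
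$$\Psi(u)=C_u(H)-\int_0^u\Psi(u-v)\,VS_v(H)\,dv.$$
Iterate this identity. By Eqs. (9) and (10), the $l$-th term has norm at most $(u^2\|V\|)^l/(2l)!$, and the remainder tends to zero by the same estimate. ∎

**Lemma B.2** (Last & Penrose, 2011, Theorem 1.1). *Let $\eta$ be a Poisson process with finite intensity measure $\mu$, and let $f(\eta)$ be square integrable. Define*
$$f_n(\alpha_1,\dots,\alpha_n)=\sum_{\mathcal I\subseteq\{1,\dots,n\}}(-1)^{n-|\mathcal I|}\,\mathbb Ef\Big(\eta+\sum_{i\in\mathcal I}\delta_{\alpha_i}\Big).$$
*Then $\mathbb E|f(\eta)-\mathbb Ef(\eta)|^2=\sum_{n\ge1}\|f_n\|_{L^2(\mu^n)}^2/n!$.*

The lemma extends to complex vectors by summing over real coordinates.

*Proof of Proposition 3.2.* The triples $\alpha=(q,s_{q,i},\zeta_{q,i})$ with $i\le n_q$ form a Poisson process of intensity $\mu=\sum_q\lambda_q\,\delta_q\otimes p_q\otimes\operatorname{Law}(\zeta)$. The matrix $\hat K$ is the sum of $W_\alpha=\zeta w_qZ(s)/\lambda_q$ over its points. Since $0\preceq Z\preceq NI$,
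$$\|W_\alpha\|\le2r,\qquad\int W_\alpha^*W_\alpha\,d\mu(\alpha)\preceq4rK.$$
Write $S_v=S_v(K)$. By Eq. (9), every vector $x$ satisfies
$$\|W_\alpha S_vx\|\le2rv\|x\|,\qquad\int\|W_\alpha S_vx\|^2\,d\mu(\alpha)\le4r\|x\|^2.\tag{11}$$

Apply Lemma B.2 to $f=C_u(\hat K)y$, which is square integrable by Eq. (8). Using Proposition 3.1 for each component in turn gives $\mathbb Ef=C_u(K)y$ and
$$f_n=\sum_{\mathcal I}(-1)^{n-|\mathcal I|}\,C_u\Big(K+\sum_{i\in\mathcal I}W_{\alpha_i}\Big)y.$$
Expand each term by Lemma B.1 with $H=K$. This produces time integrals of vectors
$$C_{u-\sum_iv_i}(K)\,W_{\alpha_{c_l}}S_{v_l}\cdots W_{\alpha_{c_1}}S_{v_1}y,\tag{12}$$
indexed by words $(c_1,\dots,c_l)$. The alternating sum keeps exactly the words that contain every letter $1,\dots,n$.

Fix such a word, of length $l=n+j$. Call position $i$ a *repeat* if $c_i\in\{c_1,\dots,c_{i-1}\}$. There are $j$ repeats. To bound the $L^2(\mu^n)$ norm of (12), drop the cosine factor and then remove the factors $W_{\alpha_{c_i}}S_{v_i}$ for $i=l,l-1,\dots,1$.

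At a repeat, use the first inequality in Eq. (11). At any other position, the variable $\alpha_{c_i}$ does not occur further to the right, so we integrate it out by the second inequality. Each variable is integrated exactly once, and the norm is at most
$$(2\sqrt r)^n\prod_{i\text{ a repeat}}2rv_i .$$

By Eq. (10), the time integral of this bound is $(2u\sqrt r)^n(2ru^2)^j/(n+2j)!$. The number of words of length $n+j$ that contain every letter is at most
$$\binom{n+j}{n}\,n!\,n^j=\frac{(n+j)!\,n^j}{j!}\le\frac{(n+2j)!}{j!}.$$
Minkowski's inequality now gives
$$\|f_n\|_{L^2(\mu^n)}\le(2u\sqrt r)^n\sum_{j\ge0}\frac{(2ru^2)^j}{j!}=(2u\sqrt r)^ne^{2ru^2}.$$
By Lemma B.2, the variance is at most $e^{4ru^2}(e^{4ru^2}-1)\le4ru^2e^{8ru^2}$. ∎

### B.3. Proof of Proposition 3.3

**Lemma B.3.** *For $t\ge2$, $|G_t(K)-\ell|\le Be^{-t}$. For $0\preceq H\preceq K$ and any complex matrix $V$,*
$$|G_t(H+V)|\le\tfrac B2\cosh\big(t\sqrt{\|V\|}\big).$$

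*Proof.* By Eq. (9), the part of the integral in Eq. (4) beyond $t$ is at most $e^{-t}(\frac12\|Y\|^2+2N/t)\le Be^{-t}$ in absolute value.

At $H$, the trace integrand is nonnegative. Since $\operatorname{tr}H\le N\rho$, concavity of the logarithm gives
$$|G_t(H)|\le\tfrac12\|Y\|^2+\tfrac12\log\det(I+H)\le\tfrac12\|Y\|^2+\tfrac N2\log(1+\rho)\le\tfrac B2.$$
Put $\beta=\sqrt{\|V\|}$. Termwise integration gives $\int_0^t(\cosh\beta u-1)\,du/u\le\frac12(\cosh\beta t-1)$. By Lemma B.1,
$$|G_t(H+V)-G_t(H)|\le\tfrac12(\|Y\|^2+N)(\cosh\beta t-1).$$
Adding the last two displays proves the second claim. ∎

*Proof of Proposition 3.3.* Let $O_q=\{n_q>m_q\}$, and let $\Omega$ be the event that no $O_q$ occurs. On $O_q$, Eq. (8) and the assumption $m_q\ge8t\sqrt{R_q}$ give
$$t\sqrt{\|\hat K_q\|}\le4t\sqrt{R_q}\sqrt{n_q/m_q}\le4t\sqrt{R_q}\;n_q/m_q\le n_q/2.$$
Since $\mathbf 1_{O_q}\le e^{n_q-m_q}$,
$$\Pr(O_q)\le\mathbb E\Big[e^{t\sqrt{\|\hat K_q\|}}\,\mathbf 1_{O_q}\Big]\le\exp\Big(-m_q+\frac{m_q}8(e^{3/2}-1)\Big)\le e^{-m_q/2}.\tag{13}$$

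*Bias.* Expand $\mathbf 1_\Omega=\prod_q(1-\mathbf 1_{O_q})$. In the term indexed by $\mathcal I\subseteq\{1,\dots,Q\}$, integrate out the components outside $\mathcal I$ by Proposition 3.1. This gives
$$\mathbb E\big[G_t(\hat K)\mathbf 1_\Omega\big]-G_t(K)=\sum_{\mathcal I\ne\emptyset}(-1)^{|\mathcal I|}\,\mathbb E\Big[G_t\Big(\sum_{q\notin\mathcal I}K_q+\sum_{q\in\mathcal I}\hat K_q\Big)\prod_{q\in\mathcal I}\mathbf 1_{O_q}\Big].$$
By Lemma B.3 and subadditivity of the square root, the value of $G_t$ on the right has modulus at most $\frac B2\prod_{q\in\mathcal I}\exp(t\|\hat K_q\|^{1/2})$. By independence and Eq. (13), the whole sum has modulus at most
$$\frac B2\Big(\prod_q(1+e^{-m_q/2})-1\Big)\le\frac B2(e^\Delta-1)\le B\Delta.$$
As $G_t(K)$ is real, $|\mathbb EF_t-\ell|\le B(e^{-t}+\Delta)$.

*Variance.* Apply Proposition 3.2 in the direction of $Y$ and to the $N$ coordinate vectors. Minkowski's inequality gives
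$$\|G_t(\hat K)-G_t(K)\|_{L^2}\le\sqrt r\int_0^te^{-u+4ru^2}\big(u\|Y\|^2+2N\big)\,du.$$
By convexity, $4ru^2-u/2\le(4rt^2-t/2)_+$ on $[0,t]$. Also $\int_0^\infty ue^{-u/2}du=\int_0^\infty2e^{-u/2}du=4$. The right side is therefore at most $4B\sqrt r\exp((4rt^2-t/2)_+)$.

Finally,
$$F_t-G_t(K)=\operatorname{Re}\big(G_t(\hat K)-G_t(K)\big)\mathbf 1_\Omega-G_t(K)\mathbf 1_{\Omega^c},$$
and $\Pr(\Omega^c)\le\Delta$. Hence
$$\sqrt{\operatorname{Var}F_t}\le4B\sqrt r\exp\big((4rt^2-t/2)_+\big)+\tfrac B2\sqrt\Delta.$$
Dividing by $\sqrt J$, adding the bias and using $\Delta\le\sqrt\Delta$ proves Eq. (6). ∎

### B.4. Proof of Proposition 3.4

**Lemma B.4.** *Let $\kappa,b>0$ and $L=\kappa b$. Every real polynomial $h$ of degree at most $k$ satisfies*
$$\max_{0\le z\le b}\Big|h(z)-\frac1{1+\kappa z}\Big|\ge\frac L{2(1+L)}\,e^{-2k/\sqrt L}.$$

*Proof.* We use Chebyshev's classical formula (see Achieser, 1956). For $c>1$, the error of best uniform approximation of $1/(c-x)$ on $[-1,1]$ by polynomials of degree at most $k$ is
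$$\frac{(c-\sqrt{c^2-1})^k}{c^2-1}.$$
With $x=1-2z/b$ and $c=1+2/L$, our target equals $(c-1)/(c-x)$. Its best approximation error is thus $e^{-k\operatorname{arcosh}c}/(c+1)$. The inequality $\cosh y\ge1+y^2/2$ gives $\operatorname{arcosh}c\le2/\sqrt L$. ∎

**Lemma B.5.** *For either choice of the square root, define*
$$\nu(z)=\Big(\frac{2z}3,\ \ \frac12-\frac z3+\sqrt{\frac{z(1-z)}3},\ \ \frac12-\frac z3-\sqrt{\frac{z(1-z)}3}\Big).$$

*(i) For $z\in[0,1]$, $\nu(z)$ is a probability vector and $\sum_j\nu_j(z)^2=1/2$.*

*(ii) For complex $z$ with $|z|=x\in(0,1/16]$, we have $\sum_j|\nu_j(z)|^2/\nu_j(x)\le1+15x$.*

*(iii) For $\phi,\phi'\in[0,1]$ and the nonnegative root, $\sum_j\sqrt{\nu_j(\sin^2\phi)\,\nu_j(\sin^2\phi')}=\cos(\phi-\phi')$.*

*Proof.* For $z\in[0,1]$, the last two entries equal $\frac12(\sqrt{1-z}\pm\sqrt{z/3})^2$. Parts (i) and (iii) follow by expansion. For (iii), note that $\cos\phi\ge\sin\phi/\sqrt3$ on $[0,1]$.

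For (ii), both vectors sum to $1$, so the sum in question equals $1+\sum_j|\nu_j(z)-\nu_j(x)|^2/\nu_j(x)$. The term $j=1$ is at most $8x/3$. For $j=2,3$, both $\nu_j(z)$ and $\nu_j(x)$ lie within
$$x/3+\sqrt{x(1+x)/3}\le0.68\sqrt x$$
of $1/2$. Also $\nu_j(x)\ge\frac12-\frac1{48}-\frac1{\sqrt{48}}\ge\frac13$. Each of these two terms is therefore at most $6x$. ∎

*Proof of Proposition 3.4.* Write $m=m_q$ and $R=R_q$.

**The hard family.** Take $D=1$ and $x_n=n$. Since $N\ge7$,
$$Z(j/N)=\tfrac N2\Pi_j,\qquad j=1,2,3,$$
where the $\Pi_j$ are mutually orthogonal projections of rank $2$. Let $p_q$ put masses $\nu(z)$ on the frequencies $1/N,2/N,3/N$, for $z\in[0,1]$ and either choice of root. Every other component has masses $\nu(0)=(0,\frac12,\frac12)$.

Let $B_0=N(1+\log(1+\rho))$, and take $Y$ in the range of $\Pi_1$ with $\|Y\|^2=B_0$. Then $KY=(Rz/3)Y$. Write $\ell^{(0)},F^{(0)}$ for the likelihood and the estimator at data $0$, and $\ell^{(Y)},F^{(Y)}$ for those at data $Y$. The log determinants cancel in
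$$\frac2{B_0}\big(\ell^{(0)}-\ell^{(Y)}\big)=f(z):=\frac1{1+Rz/3}.$$

Let $U$ be the conditional expectation of $\frac2{B_0}(F^{(0)}-F^{(Y)})$ given the $m$ points of component $q$. The law of all other randomness is fixed, so $U$ is a function on $\{1,2,3\}^m$ that does not depend on $z$ or on the root. The two data sets have $B=B_0$ and $B=2B_0$. By the triangle and Jensen inequalities, throughout the family,
$$\big(\mathbb EU-f(z)\big)^2+\tfrac1J\operatorname{Var}U\le(6\varepsilon)^2.\tag{14}$$

Define
$$P(\nu)=\sum_{j_1,\dots,j_m}U(j_1,\dots,j_m)\,\nu_{j_1}\cdots\nu_{j_m},$$
and let $h(z)$ be the average of $P(\nu(z))$ over the two roots. Odd powers of the root cancel, and its square has degree $2$ in $z$. Hence $h$ is a real polynomial of degree at most $m$. By Eq. (14),
$$|h-f|\le6\varepsilon\quad\text{on }[0,1].\tag{15}$$

**Part (a), first bound.** Apply Lemma B.4 with $b=1$, $k=m$ and $L=R/3\ge1/3$. It gives
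$$\exp\big(-2m\sqrt{3/R}\big)\le48\varepsilon\le\sqrt\varepsilon.$$
Thus $m\ge\tau\sqrt R/(4\sqrt3)\ge\tau\sqrt R/7$. This completes (a) for $J=\infty$. For the other two bounds, assume $J<\infty$.

**Part (a), second bound.** Let $k=\lceil\Lambda\rceil$, so that $\tau\le k\le2\Lambda$. Suppose, for a contradiction, that $mk<R\tau^2/6144$. The first bound gives $m^2\ge R\tau^2/49$, so $k<m$. Put $x=k/(16m)\le1/16$.

By Eq. (14), $(\mathbb EU^2)^{1/2}\le1+6\varepsilon\sqrt J\le2\sqrt J$ under $\nu(x)$. For complex $z$ with $|z|=x$, the Cauchy–Schwarz inequality and Lemma B.5(ii) give
$$|h(z)|\le2\sqrt J\,(1+15x)^{m/2}\le2\sqrt J\,e^{k/2}.$$
Let $h_k$ be the Taylor polynomial of $h$ at $0$ of degree $k$. On $[0,x/8]$, Cauchy's coefficient estimate gives
$$|h-h_k|\le2\sqrt J\,e^{k/2}\sum_{j>k}8^{-j}\le2\sqrt J\,e^{-k}\le2\varepsilon.$$
With Eq. (15), we obtain $|h_k-f|\le8\varepsilon$ on this interval.

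Now apply Lemma B.4 with $b=x/8$. Here
$$L=\frac{Rk^2}{384\,mk}>\frac{16k^2}{\tau^2}\ge16,$$
so $8\varepsilon\ge\frac14e^{-\tau/2}=\frac14\sqrt\varepsilon$. This contradicts $\varepsilon\le10^{-4}$. Hence $m\ge R\tau^2/(6144k)\ge R\tau^2/(12288\Lambda)$.

**Part (a), third bound.** The average $T$ of $J$ copies of $U$ is a function of $n=Jm$ independent points. Take $\phi,\phi'\in[0,1]$ with $|\phi-\phi'|\le n^{-1/2}$, and put $z=\sin^2\phi$ and $z'=\sin^2\phi'$. Let $\mathsf P,\mathsf P'$ be the corresponding laws of the $n$ points. By Lemma B.5(iii),
$$\sum\sqrt{\mathsf P\mathsf P'}=\cos^n(\phi-\phi')\ge\tfrac12.$$
By the Cauchy–Schwarz inequality and Eq. (14),
$$\tfrac12|f(z)-f(z')|\le\sum\big(|T-f(z)|+|T-f(z')|\big)\sqrt{\mathsf P\mathsf P'}\le12\varepsilon.$$

We can move from $\phi=0$ to $\phi=R^{-1/2}$ in $\lceil\sqrt{n/R}\rceil$ such steps. Since $R\sin^2(R^{-1/2})\ge\sin^2 1$, the value of $f$ falls by at least $1/6$ along the way. Thus
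$$\tfrac16\le24\varepsilon\big(\sqrt{n/R}+1\big).$$
As $\varepsilon\le10^{-4}$, this implies $\sqrt{n/R}\ge1/(150\varepsilon)$, which is the third bound.

**Part (b).** For SVSS, $U=1/(1+\xi)$, where $\xi=\beta\cdot\operatorname{Binomial}(m,\nu_1)$ and $\beta=R/(2m)$. Choose $z=3/(4R)$, so that $\nu_1=1/(2R)\le1/2$ and $f(z)=4/5$. Then $\xi$ has mean $1/4$, variance $v\ge\beta/8$, and third central moment at most $\beta v$. By the Cauchy–Schwarz inequality,
$$\mathbb EU-\frac45=\frac{16}{25}\,\mathbb E\frac{(\xi-\frac14)^2}{1+\xi}\ge\frac{16}{25}\cdot\frac{v^2}{\mathbb E[(\xi-\frac14)^2(1+\xi)]}\ge\frac{2\beta}{25(\frac54+\beta)}.$$
The left side is at most $6\varepsilon$ by Eq. (14). It follows that $\beta\le100\varepsilon$, that is, $m\ge R/(200\varepsilon)$.

**Part (c).** By Lemma B.5(i), every component of every instance in the hard family satisfies
$$\mathbb E\|Z-\mathbb EZ\|_F^2=\frac{N^2}2\Big(1-\sum_j\nu_j^2\Big)=\frac{N^2}4.$$
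So Eq. (1) returns shares proportional to the weights throughout the family, and the allocation is constant on it. The proofs of (a) and (b) used accuracy only on this family, so they apply unchanged.

Finally, $m\le1+Mw_q/\rho$ and $\tau\sqrt R\ge9.2$. Therefore
$$Mw_q/\rho\ge\tau\sqrt R/7-1\ge\tau\sqrt R/30.$$
Substituting $w_q=R/N$ gives the stated bound on $M$. ∎

### B.5. Proof of Theorem 3.5

Proposition 3.4(a) gives $b_q\le(7+12288+22500)\,m_q\le35000\,m_q$, which proves necessity.

For sufficiency, take $t=2\tau$ and suppose that $m_q\ge1024\,b_q+2\log Q$ for all $q$. Since $b_q\ge\tau\sqrt{R_q}\ge\tau$, we have $m_q\ge8t\sqrt{R_q}$ and $\Delta\le\varepsilon^4$. Proposition 3.3 applies, and the first two terms of Eq. (6) sum to at most $3\varepsilon^2$. This settles the case $J=\infty$.

For finite $J$,
$$r=8\max_q\frac{R_q}{m_q}\le\frac1{128}\min\Big\{\frac\Lambda{\tau^2},\ J\varepsilon^2\Big\},\qquad\text{so}\qquad4rt^2\le\frac\Lambda8.$$

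If $\Lambda\le8\tau$, the exponential factor in Eq. (6) equals $1$. The third term is then at most $4\varepsilon/\sqrt{128}<\varepsilon/2$.

If $\Lambda>8\tau$, then $J>\varepsilon^{-7}$. The inequality $e^y\ge2\sqrt y$ gives $4\sqrt r\le e^{4rt^2}\le e^{\Lambda/8}$. The third term is then at most
$$J^{-1/2}e^{\Lambda/4-\tau}=\varepsilon\,(J\varepsilon)^{-1/4}<\varepsilon/2.$$

In both cases, $\operatorname{err}_J(F_{2\tau})\le(3\varepsilon^2+\varepsilon/2)B\le\varepsilon B$. ∎

## C. Limitations

- The lower bound concerns distribution-free estimators and worst-case data. Its hard components have three atoms. It does not apply to a method that exploits the Gaussian form of the components, or that reads their parameters and evaluates $\ell$ exactly.
- The estimators average a function of one batch. Pooling all $J$ batches inside one function is covered only by treating them as a single batch of $J$ times the size.
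- The constants are far from tight. A heavy component reaches the square-root regime only when $\Lambda$ is at least of order $\tau\sqrt{R_q}$. Theorem 3.5 shows that this cost is unavoidable, so the last column of Table 1 describes the expected objective and is not a running-time guarantee.
- We bound the error of the likelihood value. We do not analyze gradient variance, the convergence of training, or floating-point stability.
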